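\documentclass[a4paper,12pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[left=2.2cm,right=2.2cm,top=2cm]{geometry}
\usepackage{hyperref}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\newtheorem{rema}{Remark}
\numberwithin{equation}{section}
\newcommand{\ud}{u^{\dagger}}
\newcommand{\yd}{y^{\dagger}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\D}{\mathcal{D}}

\begin{document}

\title[Bouligand Landweber iteration without compactness]{Stochastic Data-Driven Bouligand Landweber Iteration without Compactness or Continuity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the stochastic data-driven Bouligand Landweber iteration for systems of non-smooth ill-posed equations in Hilbert spaces. Its known regularization property rests on compactness. We assume bounded linearizations that satisfy the tangential cone condition, and the usual restrictions on step sizes and weights, and we determine what happens without compactness and without continuity of the linearizations. As the noise vanishes, the distance to the solution set is asymptotically at most quadratic in the initial distance. This order is optimal: every linear operator with non-closed range has, after scaling, a Fr\'echet differentiable perturbation for which it is attained, so that the iteration does not regularize. The distance does tend to zero under either of two additional conditions, which cover compact, smooth and range-invariant problems. Finally, for a separable data space, we round the data to a precision proportional to the current residual. The resulting iteration regularizes with no additional condition. Outside countable sets of rounding parameters its whole family of reconstructions converges, even if the solution is not unique. All convergence statements hold on one set of index sequences of probability one.
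\end{abstract}

\maketitle

\noindent\textbf{AMS Subject Classifications}: 47J06, 65J15, 65J20

\section{Introduction}
We consider a system of ill-posed equations
\begin{equation}\label{system}
F_i(u)=\yd_i,\qquad i=0,1,\ldots,P-1,
\end{equation}
where the operators $F_i$ act between real Hilbert spaces $U$ and $Y$ and need not be G\^ateaux differentiable. We assume that \eqref{system} has a solution $\ud$ and that the available data satisfy
\[
\|y_i^\delta-\yd_i\|\le\delta_i,\qquad \delta:=\max_i\delta_i .
\]

For a single smooth equation, Hanke, Neubauer and Scherzer \cite{HNS} proved under the tangential cone condition that the Landweber iteration
\begin{equation}\label{LW}
u_{k+1}^\delta=u_k^\delta-\omega F'(u_k^\delta)^*\big(F(u_k^\delta)-y^\delta\big)
\end{equation}
with the discrepancy principle is a regularization method. Scherzer \cite{Sch} replaced $F'(u)$ by a more general linearization $G(u)$. Both proofs pass from exact to noisy data by means of the continuity of the linearization. This continuity is lost when $G(u)$ is a Bouligand subderivative. Clason and Nhu \cite{CN} used compactness in its place. They required $F$ to be completely continuous and the operators $G(u)^*$ to map uniformly into a space compactly embedded in $U$. See \cite{RJ} for an extension to Banach spaces.

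Bajpai, Mittal and Giri \cite{BMG} combined this approach with the stochastic gradient method of \cite{JZZ} and the data-driven term of \cite{ABOS}. Their \emph{stochastic data-driven Bouligand Landweber iteration} (SDBLI) is
\begin{equation}\label{SDBLI}
u_{k+1}^\delta=u_k^\delta-\omega_kG_{i_k}(u_k^\delta)^*\big(F_{i_k}(u_k^\delta)-y_{i_k}^\delta\big)-\lambda_kM_{i_k}'(u_k^\delta)^*\big(M_{i_k}(u_k^\delta)-y_{i_k}^\delta\big).
\end{equation}
Here the indices $i_k$ are independent and uniformly distributed, and the operators $M_i$ are built from training data. Their main result, \cite[Theorem 2]{BMG}, states that the reconstructions obtained with an a priori stopping rule converge almost surely, along subsequences, to solutions of \eqref{system}. Its proof uses both compactness assumptions of \cite{CN}, a similar one for $M_i'$, and two restrictions on the step sizes.

Later work retains structural hypotheses of this kind. A posteriori rules for stochastic methods are analyzed in \cite{HJLZ,GJ}. In particular, Gu and Jin \cite{GJ} prove almost sure convergence for continuous linearizations. The non-smooth mirror descent method of \cite{BMG2} is shown to converge in mean square under the compact embedding condition of \cite{CN}. Jin \cite{Jin} obtains order-optimal rates under range invariance and a variational source condition. These papers also allow convex penalties and Banach spaces, which we do not consider. To our knowledge, it has not been decided whether any hypothesis beyond the cone condition is needed, even for \eqref{LW}.

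We answer this question. Throughout, the $G_i(u)$ are uniformly bounded and satisfy the cone condition with a constant $\mu<1$ on a ball around $\ud$ containing $u_0$, and the $M_i'$ are bounded and continuous. The parameters satisfy the single inequality \eqref{param}, which is weaker than the restrictions of \cite{BMG}. Our contributions are the following.

1. Without further assumptions, the distance from the output of \eqref{SDBLI} to the solution set is asymptotically bounded by a constant times the square of the initial distance. It tends to zero under a local condition (H1) or a spectral condition (H2); see Theorem \ref{main}. Condition (H1) holds for completely continuous $F_i$ and also for continuous $G_i$. So the conclusion of \cite[Theorem 2]{BMG} holds without its compact embedding assumptions and its second step size restriction. Condition (H2) covers problems that are neither compact nor smooth. If steps with a small residual are skipped, the stopping index only has to tend to infinity, and the discrepancy principle may also be used.

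2. Some additional condition is necessary, and the quadratic order is optimal. For every linear operator $A$ with non-closed range and $\|A\|<1$, we construct a Fr\'echet differentiable $F$ that equals $A$ near $\ud$, has an arbitrarily small cone constant, and leaves an error of that order (Theorem \ref{counter}). The example applies to \eqref{LW} as well.

3. If $Y$ is separable, a small change in the method removes every additional condition. We skip the steps with a small residual, and in the other steps we round the data to a precision proportional to the residual. The resulting iteration regularizes for every choice of the two rounding parameters. If these avoid two countable sets, the whole family of reconstructions converges to the limit for exact data (Theorem \ref{rounded}). For \eqref{SDBLI} itself this last property can fail even in $\mathbb{R}^2$.

The main tool is Proposition \ref{key}, which identifies the asymptotic error with the part of the iterates that escapes to the bottom of the spectrum of the linearization at $\ud$. Its proof adapts the choice of an iterate with a small residual from \cite{HNS}. Skipping steps, or \emph{loping}, is due to \cite{HLS}. The use of a fixed class of index sequences of full measure comes from the theory of products of projections \cite{MCB,Th}; see also the pathwise analysis in \cite{GJ}. Rounding with a random offset is classical \cite{Schu}, and it is used in \cite{ILPS} to make learning algorithms reproducible. Landweber methods with adaptively refined approximations appear in \cite{Ram}.

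Section \ref{prelim} fixes the notation. Section \ref{analysis} states the assumptions and then treats exact and noisy data. Section \ref{examples} contains applications and the counterexample, and Section \ref{conclusion} lists some open questions.

\section{Preliminaries}\label{prelim}
We write $(\cdot,\cdot)$ for inner products, $\mathbb{B}(U,Y)$ for the bounded linear operators, and $\mathcal{N}$, $\mathcal{R}$ for null spaces and ranges. A map is completely continuous if it takes weakly convergent sequences to strongly convergent ones, with the corresponding limits. We fix $\sigma>0$ and put
\[
\B=\{u\in U:\|u-\ud\|\le\sigma\},\qquad \D=\{u\in\B: F_i(u)=\yd_i\text{ for all }i\},\qquad d(u)=\operatorname{dist}(u,\D).
\]

\begin{defi}[Bouligand subdifferential]
The set $\partial_BF_i(u)$ consists of all limits, in the strong operator topology, of G\^ateaux derivatives $F_i'(v_j)\in\mathbb{B}(U,Y)$ taken at points of differentiability $v_j\to u$.
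\end{defi}

In applications $G_i(u)\in\partial_BF_i(u)$, but our proofs use only assumption (B1) below. Randomness enters only through the next notion, which is modelled on the quasi-normal sequences of \cite{MCB,Th}.

\begin{defi}[Regular index sequence]\label{regular}
A \emph{complete window} of length $W$ is a set of $W$ consecutive integers $k$ on which $i_k$ takes all the values $0,\ldots,P-1$. The sequence $(i_k)_{k\ge0}$ is \emph{regular} if there are $W\in\mathbb{N}$ and $\kappa>0$ such that, for infinitely many $N$, the interval $[0,N)$ contains at least $2\kappa N$ disjoint complete windows of length $W$.
\end{defi}

For independent uniform indices, the blocks $[qP,(q+1)P)$ are complete independently with probability $P!/P^P$. By the strong law of large numbers, \emph{the index sequence is almost surely regular}. The same holds for any fixed positive sampling probabilities. Cyclic and reshuffled sweeps are always regular.

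A statement proved for all regular sequences therefore holds almost surely, with an exceptional set that does not depend on the operators, the data or the parameters. All errors below are bounded by $2\sigma$. Hence, whenever the stopped iterates are measurable, almost sure convergence implies convergence of all moments of the error.

\section{Stochastic data-driven Bouligand Landweber iteration}\label{analysis}
In order to treat \eqref{SDBLI} and its rounded version together, we allow the $k$th step to use an approximation $\tilde y_k$ of $y_{i_k}^\delta$. Dropping the superscript $\delta$ from the iterates, we consider
\begin{equation}\label{iter}
\begin{gathered}
u_{k+1}=u_k-\omega_kG_{i_k}(u_k)^*r_k-s_k,\\
r_k=F_{i_k}(u_k)-\tilde y_k,\qquad s_k=\lambda_kM_{i_k}'(u_k)^*\big(M_{i_k}(u_k)-\tilde y_k\big).
\end{gathered}
\end{equation}
Fix constants $0<\omega\le\Omega$, $\tau>1$ and $\theta,\gamma,\Lambda\ge0$. Step $k$ is \emph{active} if $\|r_k\|>\tau\delta_{i_k}$, and \emph{passive} otherwise. A \emph{run} is a sequence generated by \eqref{iter} from $u_0\in\B$ such that
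\begin{itemize}
\item[(R1)] $\|\tilde y_k-y_{i_k}^\delta\|\le\theta\|r_k\|$;
\item[(R2)] $\omega_k\in[\omega,\Omega]$ at active steps and $\omega_k\in[0,\Omega]$ at passive steps;
\item[(R3)] $0\le\lambda_k\le\Lambda$ and $\|s_k\|\le\min\{\sigma,\gamma\|r_k\|^2\}$.
\end{itemize}
The run is \emph{loping} if $\omega_k=\lambda_k=0$ at every passive step. The SDBLI method \eqref{SDBLI} is the case $\theta=0$.

\subsection{Assumptions}
The standing assumptions, for all $i$, are as follows.
\begin{itemize}
\item[(B1)] There are $L>0$, $\mu\in[0,1)$ and operators $G_i(u)\in\mathbb{B}(U,Y)$ with $\|G_i(u)\|\le L$ and
\begin{equation}\label{TCC}
\|F_i(u)-F_i(\tilde u)-G_i(u)(u-\tilde u)\|\le\mu\|F_i(u)-F_i(\tilde u)\|\qquad\forall\,u,\tilde u\in\B.
\end{equation}
\item[(B2)] $M_i$ has a Fr\'echet derivative that is continuous and bounded on $\B$.
\item[(B3)] With $c_0:=1-\mu-(1+\mu)(\theta+1/\tau)$, we have
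\begin{equation}\label{param}
c:=\omega(2c_0-\Omega L^2)-3\sigma\gamma>0 .
\end{equation}
\end{itemize}
In particular $c_0>0$ and $\theta+1/\tau<1$. If \eqref{param} holds for $\theta=0$, it also holds for all small $\theta>0$.

\begin{rema}\label{compare}
In the notation of \cite[Proposition 1]{BMG}, put $\gamma=\sup_\delta L_MC_M^\delta C_\lambda^\delta$. The hypotheses of that proposition give (R3) for small $\delta$, and they require
\[
\omega(1-\mu-\Omega L^2)\ge2\sigma\gamma+(1+\mu)\Omega/\tau .
\]
For $\theta=0$ this yields $c\ge\omega\Omega L^2+\sigma\gamma>0$. Thus (B1)--(B3) follow from the assumptions of \cite{BMG}.
\end{rema}

Define $A:U\to Y^P$ by $Ah=(G_i(\ud)h)_i$. For $\alpha>0$, let $E_\alpha$ be the spectral projection of $(A^*A)^{1/2}$ for the interval $(0,\alpha]$. Then $\mathcal{R}(E_\alpha)\subset\mathcal{N}(A)^\perp$ and $\|AE_\alpha\|\le\alpha$. As $\alpha\to0$, we have $E_\alpha\to0$ pointwise, and hence uniformly on compact sets.

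\begin{lem}\label{basic}
Let {\rm(B1)} hold.
\begin{enumerate}
\item[(i)] Each $F_i$ is Lipschitz on $\B$ with constant $\ell=L/(1-\mu)$.
\item[(ii)] $\D=\B\cap(\ud+\mathcal{N}(A))$. For $u\in\B$, the orthogonal projection $\Pi u$ of $u$ onto $\ud+\mathcal{N}(A)$ belongs to $\D$, and $d(u)=\|u-\Pi u\|$.
\item[(iii)] For all $v,w\in\B$ and $\hat u\in\D$,
\begin{equation}\label{three}
\|G_i(v)(w-\hat u)\|\le(1+\mu)\|F_i(w)-\yd_i\|+2\mu\|F_i(v)-\yd_i\| .
\end{equation}
\item[(iv)] For all $v\in\B$ and $h\in U$,
\begin{equation}\label{range}
\|G_i(v)h\|\le\frac{1+\mu}{1-\mu}\|G_i(\ud)h\|+\frac{2\mu}{\sigma}\|F_i(v)-\yd_i\|\,\|h\| .
\end{equation}
\end{enumerate}
\end{lem}
\begin{proof}
From \eqref{TCC} we get
\begin{equation}\label{equiv}
(1-\mu)\|F_i(u)-F_i(\tilde u)\|\le\|G_i(u)(u-\tilde u)\|\le(1+\mu)\|F_i(u)-F_i(\tilde u)\| .
\end{equation}
This gives (i) and, with $u=\ud$, the description of $\D$. The rest of (ii) follows from $\|\Pi u-\ud\|\le\|u-\ud\|$. Applying \eqref{TCC} to the pairs $(v,w)$ and $(v,\hat u)$, we find
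\[
\|G_i(v)(w-\hat u)-(F_i(w)-\yd_i)\|\le\mu\|F_i(w)-F_i(v)\|+\mu\|F_i(v)-\yd_i\|,
\]
which implies (iii). For (iv), let $\|h\|=1$, take $\hat u=\ud$ and $w=\ud+\sigma h$ in \eqref{three}, and use \eqref{equiv} at $u=\ud$.
\end{proof}

The usual monotonicity estimate holds along every index sequence.

\begin{prop}\label{mono}
Let {\rm(B1)--(B3)} hold. There is a constant $C_0$ with the following property. For a run with $K$ steps, put $\varepsilon=0$ if it is loping and $\varepsilon=C_0K\delta^2$ otherwise. Suppose that $\|u_0-\ud\|^2+\varepsilon\le\sigma^2$. Then the run stays in $\B$. Moreover, for $0\le m\le n\le K$ we have $\|u_n-\Pi u_m\|\le\sigma$ and
\begin{equation}\label{fejer}
\|u_n-\Pi u_m\|^2+c\sum_{\substack{m\le k<n\\ k\ \mathrm{active}}}\|r_k\|^2\le d(u_m)^2+\varepsilon .
\end{equation}
\end{prop}
\begin{proof}
Suppose that $u_k\in\B$, $\hat u\in\D$ and $\|u_k-\hat u\|\le\sigma$, and write $i=i_k$. By (R1)--(R3),
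\begin{equation}\label{step}
\|F_i(u_k)-\yd_i\|\le(1+\theta)\|r_k\|+\delta,\qquad \|u_{k+1}-u_k\|\le C_1\|r_k\|,
\end{equation}
where $C_1=\Omega L+\sqrt{\sigma\gamma}$. Since $\|\tilde y_k-\yd_i\|\le\theta\|r_k\|+\delta_i$, the cone condition gives
\begin{equation}\label{angle}
(r_k,G_i(u_k)(u_k-\hat u))\ge\big(1-\mu-(1+\mu)\theta\big)\|r_k\|^2-(1+\mu)\delta_i\|r_k\| .
\end{equation}
At an active step the right-hand side is at least $c_0\|r_k\|^2$. So the point $v=u_k-\omega_kG_i(u_k)^*r_k$ satisfies
\[
\|v-\hat u\|^2\le\|u_k-\hat u\|^2-\omega(2c_0-\Omega L^2)\|r_k\|^2\le\sigma^2 .
\]
Subtracting $s_k$ increases the squared distance to $\hat u$ by at most $2\sigma\|s_k\|+\|s_k\|^2\le3\sigma\gamma\|r_k\|^2$. Therefore
\begin{equation}\label{act}
\|u_{k+1}-\hat u\|^2\le\|u_k-\hat u\|^2-c\|r_k\|^2 .
\end{equation}
At a passive step a loping run does not move. For a general run, \eqref{step}, \eqref{angle} and $\|r_k\|\le\tau\delta$ give
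\begin{equation}\label{pas}
\|u_{k+1}-\hat u\|^2\le\|u_k-\hat u\|^2+C_0\delta^2,\qquad C_0=4\Omega\tau+(2\sigma\gamma+C_1^2)\tau^2 .
\end{equation}
Induction with $\hat u=\ud$ now shows that $\|u_k-\hat u\|^2\le\|u_0-\ud\|^2+k\varepsilon/K\le\sigma^2$ for $k\le K$. Since $d(u_m)\le\|u_m-\ud\|$, a second induction gives the same bound for $\hat u=\Pi u_m$ and $k\ge m$. Summing \eqref{act} and \eqref{pas} proves \eqref{fejer}.
\end{proof}

We describe the limit $\delta\to0$ in the following way.

\begin{defi}[Admissible family]\label{family}
An \emph{admissible family} is a sequence of runs $(u_k^j)_{0\le k\le K_j}$, $j\in\mathbb{N}$, with the same $u_0$ and the same regular index sequence, with noise levels $\delta^{(j)}\to0$ and with $K_j\to\infty$, such that one of the following holds:
\begin{itemize}
\item[(S1)] all the runs are loping;
\item[(S2)] $\|u_0-\ud\|<\sigma$ and $K_j(\delta^{(j)})^2\to0$.
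\end{itemize}
\end{defi}

In both cases Proposition \ref{mono} applies for large $j$, with $\varepsilon=\varepsilon_j\to0$. We discard the other $j$. The data, the parameters and $K_j$ may depend on the index sequence in any way. The analysis in \cite{BMG} concerns active steps, so it falls under (S1). Case (S2) shows that skipping is unnecessary under an a priori rule, if $u_0$ is in the interior of $\B$.

Case (S1) also includes the discrepancy principle in the form used in \cite{GJ}. Let $k_*$ be the first time at which every index has been drawn at a passive step since the last active step, or since the start if there has been no active step.

\begin{cor}\label{DP}
Let {\rm(B1)--(B3)} hold and let $\min_i\delta_i>0$. Consider a loping run along a regular index sequence in which, for the given data, $\tilde y_k$ depends only on $(i_k,u_k)$. Then there are at most $d(u_0)^2/(c\tau^2\min_i\delta_i^2)$ active steps, $k_*$ is finite, and $u_k=u_{k_*}$ for all $k\ge k_*$.
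\end{cor}
\begin{proof}
The bound follows from \eqref{fejer}. Every index is drawn infinitely often, so $k_*<\infty$. At $u_{k_*}$ every index gives a passive step, so the run does not move again.
\end{proof}

Taking $K_j=\max\{j,k_*^j\}$, we see that Theorems \ref{main}--\ref{counter} below also apply to loping runs stopped at $k_*$.

\subsection{Convergence for exact data}
The next proposition will be used for both exact and noisy data, so we state it for an arbitrary admissible family. Put
\begin{equation}\label{Dbeta}
D_m=\limsup_{j\to\infty}d(u_m^j),\qquad \beta_m=\lim_{\alpha\to0}\limsup_{j\to\infty}\|E_\alpha(u_m^j-\ud)\| .
\end{equation}
Replacing $\ud$ by $u_0$ does not change $\beta_m$. If $\{u_m^j\}_j$ is relatively compact, then $\beta_m=0$.

\begin{prop}\label{key}
Let {\rm(B1)--(B3)} hold. For every admissible family, the two limits below exist and
\[
\limsup_{j\to\infty}d(u_{K_j}^j)\le\lim_{m\to\infty}D_m=\lim_{m\to\infty}\beta_m .
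\]
There are also stopping indices $K_j'\le K_j$ with $K_j'\to\infty$ for which the inequality is an equality.
\end{prop}
\begin{proof}
By \eqref{fejer}, $d(u_n^j)^2\le d(u_m^j)^2+\varepsilon_j$ for $m\le n\le K_j$. Hence $D_m$ decreases to a limit $D$, and $\limsup_jd(u_{K_j}^j)\le D$. Lemma \ref{basic}(ii) gives $\beta_m\le D_m$. We have to show that $\liminf_m\beta_m\ge D$.

Fix $m$ and $\alpha>0$. By Definition \ref{regular}, there are arbitrarily large $N$ such that $[m,N)$ contains at least $\kappa N$ disjoint complete windows of length $W$. Fix such an $N$ and let $j$ be so large that $K_j\ge N$. We suppress $j$ and write $o(1)$ for terms that tend to zero as $j\to\infty$. The constants $C_2,C_3,C_4$ below do not depend on $j,m,N,\alpha$. Put
\[
e_k=u_k-\Pi u_m,\qquad R=\sum_{k=m}^{N-1}\|r_k\|^2 .
\]
The passive steps contribute at most $N\tau^2\delta^2$ to $R$. Thus \eqref{fejer} yields
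\begin{equation}\label{Rbound}
cR\le d(u_m)^2-d(u_N)^2+o(1)\le\sigma^2+o(1).
\end{equation}

On one of the complete windows, say $[n,n+W)$, the sum of the $\|r_k\|^2$ is at most $R/(\kappa N)$. Each $i$ equals $i_k$ for some $k$ in this window. So Lemma \ref{basic}(i) and \eqref{step} give
\begin{equation}\label{eta}
\|F_i(u_n)-\yd_i\|\le\ell\|u_n-u_k\|+2\|r_k\|+\delta\le(\ell C_1+2)\sqrt{\frac{WR}{\kappa N}}+\delta=:\eta
\end{equation}
for every $i$. By \eqref{equiv} and \eqref{Rbound}, it follows that $\|Ae_n\|\le2\sqrt P\,\eta\le C_2N^{-1/2}+o(1)$.

Next, \eqref{three}, \eqref{step} and \eqref{eta} show that $\|G_{i_k}(u_k)e_n\|\le2\eta+4\|r_k\|+2\delta$. We also have $\|e_n\|\le\sigma$ and $\sum_{k=m}^{n-1}\|r_k\|\le\sqrt{NR}$. Consequently,
\begin{align}
(e_n-e_m,e_n)&=-\sum_{k=m}^{n-1}\Big[\omega_k(r_k,G_{i_k}(u_k)e_n)+(s_k,e_n)\Big]\notag\\
&\le2\Omega(\eta+\delta)\sqrt{NR}+(4\Omega+\sigma\gamma)R\le C_3R+o(1).\label{cross}
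\end{align}
Since $e_m\perp\mathcal{N}(A)$, we can split $e_m$ into its spectral parts for $(0,\alpha]$ and $(\alpha,\infty)$. Using $\|e_n\|\le d(u_m)+o(1)$, we obtain
\begin{equation}\label{split}
(e_m,e_n)\le\|E_\alpha(u_m-\ud)\|\,d(u_m)+\frac{\sigma}{\alpha}\|Ae_n\|+o(1).
\end{equation}
We add \eqref{cross} and \eqref{split}, and use \eqref{Rbound} and $d(u_N)^2\le d(u_n)^2+o(1)\le\|e_n\|^2+o(1)$. With $C_4=C_3/c$, this gives
\[
(1+C_4)\,d(u_N)^2\le C_4\,d(u_m)^2+\|E_\alpha(u_m-\ud)\|\,d(u_m)+\frac{\sigma C_2}{\alpha\sqrt N}+o(1).
\]
The index $n$, which depends on $j$, no longer appears. Take the upper limit in $j$, then let $N\to\infty$, and then let $\alpha\to0$. The result is
\[
(1+C_4)D^2\le C_4D_m^2+\beta_mD_m .
\]
Letting $m\to\infty$ gives $D^2\le D\liminf_m\beta_m$. Hence $\beta_m\to D$.

For the last assertion, choose $j_1<j_2<\cdots$ such that $K_j\ge m$ for $j\ge j_m$ and $d(u_m^{j_m})\ge D_m-1/m$. Put $K_j'=m$ for $j_m\le j<j_{m+1}$.
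\end{proof}

Thus $\beta_m\to0$ is necessary and sufficient for $d(u^j_{K_j'})\to0$ to hold for all $K_j'\le K_j$ with $K_j'\to\infty$.

\begin{lem}\label{limit}
Let {\rm(B1)--(B3)} hold. Suppose that an admissible family satisfies $u_m^j\to\bar u_m$ as $j\to\infty$, for every $m$. Then $\bar u_m$ converges to some $\bar u\in\D$, and $u_{K_j}^j\to\bar u$.
\end{lem}
\begin{proof}
All $\beta_m$ vanish, so $d(\bar u_m)=D_m\to0$ by Proposition \ref{key}. By \eqref{fejer},
\[
\|u_n^j-u_m^j\|\le2d(u_m^j)+\sqrt{\varepsilon_j},\qquad m\le n\le K_j .
\]
Hence $\|\bar u_n-\bar u_m\|\le2D_m$ for $n\ge m$, and $\bar u_m$ converges to a point $\bar u$ of the closed set $\D$. Taking $n=K_j$ gives $\limsup_j\|u_{K_j}^j-\bar u\|\le4D_m$ for every $m$.
\end{proof}

\begin{thm}\label{exact}
Let {\rm(B1)--(B3)} hold and let $\delta=0$. Every infinite run along a regular index sequence converges strongly to an element of $\D$.
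\end{thm}
\begin{proof}
At a passive step $r_k=0$ and $s_k=0$, so we may regard the run as loping. Apply Lemma \ref{limit} with $u_k^j=u_k$ and $K_j=j$.
\end{proof}

\subsection{Regularization property}
We begin with the unmodified method \eqref{SDBLI}. Either of the following conditions, imposed for all $i$, will force $\beta_m=0$.
\begin{itemize}
\item[(H1)] Whenever $v_j\to v$ in $\B$, the set $\{G_i(v_j)^*(F_i(v)-\yd_i):j\in\mathbb{N}\}$ is relatively compact.
\item[(H2)] $\sup_{u\in\B}\big(\|G_i(u)E_\alpha\|+\|M_i'(u)E_\alpha\|\big)\to0$ as $\alpha\to0$.
\end{itemize}

\begin{lem}\label{suff}
Let {\rm(B1)} and {\rm(B2)} hold.
\begin{enumerate}
\item[(i)] Condition {\rm(H1)} holds if, for each $i$ and each $v\in\B$, at least one of the following is true: $G_i$ is continuous at $v$; the operator $G_i(v)$ is compact; $F_i$ is completely continuous on $\B$.
\item[(ii)] Condition {\rm(H2)} holds if $\mathcal{R}(A)$ is closed. It also holds if there are a constant $C$ and a compact operator $H$ such that
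\[
\|G_i(u)h\|+\|M_i'(u)h\|\le C\|Ah\|+\|Hh\|\qquad\text{for all } i,\ u\in\B,\ h\in U .
\]
In particular, it holds if \eqref{TCC} is valid on all of $U$ and the $M_i$ are compact linear operators.
\end{enumerate}
\end{lem}
\begin{proof}
(i) Let $v_j\to v$. The case of continuity is clear. In the other two cases, we first show that $G_i(v_j)h_j\to0$ whenever $h_j\rightharpoonup0$. We may assume $\|h_j\|\le1$. For $t\in(0,1)$ put
\[
w_j=v-t^2(v-\ud)\pm t\sigma h_j,
\]
with the sign chosen so that $\pm(h_j,v-\ud)\le0$. Then $\|w_j-\ud\|^2\le\sigma^2((1-t^2)^2+t^2)\le\sigma^2$, so $w_j\in\B$. Moreover,
\[
\limsup_j\|F_i(w_j)-F_i(v)\|\le\ell\sigma t^2 .
\]
For compact $G_i(v)$ this follows from \eqref{equiv} at $u=v$. For completely continuous $F_i$ it follows from $F_i(w_j)\to F_i(v-t^2(v-\ud))$. By \eqref{equiv} we also have $\|G_i(v_j)(w_j-v_j)\|\le2\|F_i(w_j)-F_i(v_j)\|$. Since $v_j\to v$, we conclude that
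\[
t\sigma\limsup_j\|G_i(v_j)h_j\|\le(2\ell+L)\sigma t^2 .
\]
Dividing by $t$ and letting $t\to0$ proves the claim.

Now let $r\in Y$ and $x_j=G_i(v_j)^*r$. Every subsequence has a further subsequence with $x_j\rightharpoonup x$. Along it,
\[
\|x_j-x\|^2=(r,G_i(v_j)(x_j-x))-(x,x_j-x)\to0 .
\]

(ii) If $\mathcal{R}(A)$ is closed, then $E_\alpha=0$ for small $\alpha$. The second statement follows from $\|AE_\alpha\|\le\alpha$ and $\|HE_\alpha\|=\|E_\alpha H^*\|\to0$. For the last statement, let $\sigma\to\infty$ in \eqref{range} and take $H=(M_i)_i$.
\end{proof}

\begin{thm}\label{main}
Let {\rm(B1)--(B3)} hold with $\theta=0$, and consider an admissible family of runs of the SDBLI method \eqref{SDBLI}.
\begin{enumerate}
\item[(i)] With no further assumption,
\begin{equation}\label{defect}
\limsup_{j\to\infty}d(u_{K_j}^j)\le\frac{2\mu\Omega+\sigma\gamma}{c\,\sigma}\,d(u_0)^2 .
\end{equation}
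\item[(ii)] If {\rm(H1)} or {\rm(H2)} holds, then $d(u_{K_j}^j)\to0$. In particular, $u_{K_j}^j\to\ud$ if $\D=\{\ud\}$.
\item[(iii)] If {\rm(H1)} holds, every subsequence of $(u_{K_j}^j)_j$ has a further subsequence that converges strongly to an element of $\D$. If a family is given for each regular index sequence, and $u_m^j$ depends on that sequence only through $i_0,\ldots,i_{m-1}$, then one subsequence serves for all regular index sequences.
\end{enumerate}
In particular, these statements hold almost surely for independent uniform indices.
\end{thm}
\begin{proof}
By \eqref{iter},
\begin{equation}\label{tail}
\|E_\alpha(u_m^j-u_0)\|\le\sum_{k<m}\Big(\Omega\|G_{i_k}(u_k^j)E_\alpha\|\,\|r_k^j\|+\|E_\alpha s_k^j\|\Big).
\end{equation}
The residuals of $F_i$ and $M_i$ are uniformly bounded, because these maps are Lipschitz on $\B$.

(i) By \eqref{range} and \eqref{step},
\[
\|G_{i_k}(u_k^j)E_\alpha\|\le\frac{1+\mu}{1-\mu}\,\alpha+\frac{2\mu}{\sigma}\big(\|r_k^j\|+\delta^{(j)}\big).
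\]
We insert this and (R3) in \eqref{tail} and use \eqref{fejer}. For every $m$ we get
\[
\beta_m\le\Big(\frac{2\mu\Omega}{\sigma}+\gamma\Big)\limsup_j\sum_{k<m}\|r_k^j\|^2\le\Big(\frac{2\mu\Omega}{\sigma}+\gamma\Big)\frac{d(u_0)^2}{c}.
\]
Proposition \ref{key} gives \eqref{defect}.

(ii) Under (H2), each of the $m$ terms in \eqref{tail} tends to zero as $\alpha\to0$, uniformly in $j$. Here we use $\lambda_k^j\le\Lambda$. So $\beta_m=0$.

Under (H1), we show by induction that $\{u_m^j\}_j$ is relatively compact. This is clear for $m=0$. Assume it for $m$, and write $i=i_m$. Every subsequence has a further subsequence along which $u_m^j\to v\in\B$ and along which $\omega_m^j$, $\lambda_m^j$ and $G_i(u_m^j)^*(F_i(v)-\yd_i)$ converge. Since $r_m^j\to F_i(v)-\yd_i$ and $\|G_i(u_m^j)\|\le L$, the vectors $G_i(u_m^j)^*r_m^j$ converge. By (B2), so do the $s_m^j$. Hence $u_{m+1}^j$ converges along this subsequence, which completes the induction. Again $\beta_m=0$. In both cases Proposition \ref{key} proves (ii).

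(iii) By relative compactness and a diagonal argument, we find a further subsequence along which $u_m^j$ converges for every $m$. Lemma \ref{limit} then applies. For the second statement, we diagonalize over the countably many finite words $(i_0,\ldots,i_{m-1})$. Each of them is the beginning of a regular sequence.
\end{proof}

\begin{rema}
By Remark \ref{compare} and Lemma \ref{suff}(i), parts (ii) and (iii) contain \cite[Theorem 2]{BMG}. Assumption (A5) of that paper and its second step size restriction are not used, and the $M_i'(u)$ need not be compact. Since the family is arbitrary, the convergence is also uniform. Precisely, under (H1) or (H2) and for each regular index sequence, the supremum of $d(u_k)$ over all $k\ge K$ and all loping runs with noise level at most $\delta$ tends to zero as $K\to\infty$ and $\delta\to0$.
\end{rema}

We now dispense with (H1) and (H2) by a suitable choice of $\tilde y_k$. Let $\theta>0$, and let $Y$ be separable with a finite or countable orthonormal basis $(\phi_l)_{l\ge1}$. Fix $\xi\in[0,1)$ and $\zeta\in(0,1]$. For $n\ge1$ define
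\[
Q_ny=\sum_{l\le n}\frac{\lfloor n(y,\phi_l)+\xi\rfloor}{n}\,\phi_l .
\]
Each $Q_n$ takes finitely many values on bounded sets, and
\begin{equation}\label{Qerr}
\|Q_ny-y\|\le n^{-1/2}+\Big(\sum_{l>n}(y,\phi_l)^2\Big)^{1/2}.
\end{equation}
The \emph{rounded SDBLI method} is the following loping run. Write $i=i_k$. If $F_i(u_k)=y_i^\delta$, put $\tilde y_k=y_i^\delta$. Otherwise put $\tilde y_k=Q_ny_i^\delta$, where $n$ is the least positive integer with
\begin{equation}\label{test}
\|Q_ny_i^\delta-y_i^\delta\|<\zeta\theta\,\|F_i(u_k)-Q_ny_i^\delta\| .
\end{equation}
Such an $n$ exists by \eqref{Qerr}, and (R1) holds. At active steps, $\omega_k$ and $\lambda_k$ are given by fixed functions of $(k,i_k,u_k,\tilde y_k)$ that obey (R2) and (R3). For example, one may take $\omega_k=\omega$ and the largest $\lambda_k$ allowed by (R3). The rounding requires no additional evaluation of $F_i$, $G_i$ or $M_i$.

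\begin{thm}\label{rounded}
Let $Y$ be separable and let {\rm(B1)--(B3)} hold with $\theta>0$. The rounded SDBLI method has the following properties.
\begin{enumerate}
\item[(i)] For all $\xi$ and $\zeta$, all regular index sequences, all data with $\delta^{(j)}\to0$ and all $K_j\to\infty$, we have $d(u_{K_j}^j)\to0$.
\item[(ii)] There are countable sets $\Xi$ and $Z$, independent of the index sequence and of the noise, such that for $\xi\notin\Xi$ and $\zeta\notin Z$ every sequence in {\rm(i)} satisfies
\[
u_{K_j}^j\to u_\infty\in\D .
\]
Here $u_\infty$ is the limit of the rounded method for exact data, with the same $\xi$, $\zeta$ and index sequence.
\end{enumerate}
In particular, the convergence in {\rm(ii)} holds almost surely if $\xi$, $\zeta$ and the indices are drawn independently and uniformly.
\end{thm}
\begin{proof}
We first observe that a step with $F_{i}(u_k)=\yd_{i}$, $i=i_k$, is passive for all data. Indeed, (R1) then gives $\|r_k\|\le\theta\|r_k\|+\delta_i$, and $1/(1-\theta)<\tau$.

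(i) We show by induction that $\{u_m^j\}_j$ is a finite set for every $m$. Assume this for $m$, let $u$ be one of its elements, and write $i=i_m$. If $F_i(u)=\yd_i$, the only successor of $u$ is $u$. Otherwise, by \eqref{Qerr}, the left-hand side of \eqref{test} for the $j$th data is at most
\[
n^{-1/2}+\Big(\sum_{l>n}(\yd_i,\phi_l)^2\Big)^{1/2}+\delta^{(j)} .
\]
As $n,j\to\infty$, this tends to zero and the right-hand side of \eqref{test} tends to $\zeta\theta\|F_i(u)-\yd_i\|>0$. So one integer $n_0$ satisfies \eqref{test} for all large $j$. The maps $Q_1,\ldots,Q_{n_0}$ take finitely many values on the data. Hence only finitely many $\tilde y_m^j$ occur at $u$, and $u$ has finitely many successors. This completes the induction. All $\beta_m$ vanish, and Proposition \ref{key} proves (i).

(ii) Let $\mathcal{Q}$ be the countable set of finite rational combinations of the $\phi_l$. Every active step uses some $\tilde y_k\in\mathcal{Q}$, and its result is a fixed function of $(k,i_k,u_k,\tilde y_k)$. Therefore all iterates, for all data, index sequences, $\xi$ and $\zeta$, lie in one countable set $\mathcal{C}\subset\B$.

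Let $\Xi$ be the set of $\xi$ such that $n(\yd_i,\phi_l)+\xi\in\mathbb{Z}$ for some $n,l,i$. Let $Z$ be the set of $\zeta$ such that
\[
\|\tilde y-\yd_i\|=\zeta\theta\|F_i(u)-\tilde y\|
\]
for some $\tilde y\in\mathcal{Q}$, $u\in\mathcal{C}$ and $i$ with $F_i(u)\ne\yd_i$. The two norms cannot both vanish, so each such equation has at most one solution $\zeta$. Thus $\Xi$ and $Z$ are countable.

Let $\xi\notin\Xi$ and $\zeta\notin Z$, and let $(\bar u_m)$ be the run for exact data. We claim that, for each $m$,
\begin{equation}\label{same}
u_m^j=\bar u_m\qquad\text{for all sufficiently large }j .
\end{equation}
This is clear for $m=0$. Assume it for $m$, and write $i=i_m$. If $F_i(\bar u_m)=\yd_i$, both steps are passive. Otherwise let $n_0$ be the integer selected for exact data. Since $\xi\notin\Xi$, the maps $Q_1,\ldots,Q_{n_0}$ are constant near $\yd_i$. Since $\zeta\notin Z$, the two sides of \eqref{test} for exact data differ for each $n\le n_0$. So for large $j$ these $n_0$ tests have the same outcomes as for exact data. The two runs then use the same $\tilde y_m$ and the same $r_m$, and $r_m\ne0$ by \eqref{test}. For large $j$ both steps are active and coincide. This proves \eqref{same}, and Lemma \ref{limit} gives (ii).
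\end{proof}

\begin{rema}
The proofs of Propositions \ref{mono} and \ref{key} and of Theorem \ref{rounded} do not use the smoothness of $M_i$. Theorem \ref{rounded} holds for any term $s_k$ that vanishes at passive steps and, at active steps, is a fixed function of $(k,i_k,u_k,\tilde y_k)$ with $\|s_k\|\le\min\{\sigma,\gamma\|r_k\|^2\}$. This includes non-smooth learned operators.
\end{rema}

\section{Examples}\label{examples}
\subsection*{Non-compact non-smooth problems}
We first consider a whole-space version of the inverse source problems in \cite{CN,BMG}. Let $U=Y=L^2(\mathbb{R}^r)$ and $\nu_i\ge\nu>1$. Let $y=F_i(u)\in H^1(\mathbb{R}^r)$ be the unique weak solution of the strongly monotone equation
\[
-\Delta y+\nu_iy+y^+=u\quad\text{in }\mathbb{R}^r,\qquad y^+=\max(y,0).
\]
Put $G_i(u)=(-\Delta+\nu_i+\mathbf{1}_{\{y>0\}})^{-1}$, so that $\|G_i(u)\|\le1/\nu$. With $\tilde y=F_i(\tilde u)$ we have
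\[
y-\tilde y-G_i(u)(u-\tilde u)=G_i(u)\big[\mathbf{1}_{\{y>0\}}(y-\tilde y)-(y^+-\tilde y^+)\big].
\]
The bracket is bounded pointwise by $|y-\tilde y|$. Hence (B1) holds on all of $U$ with $\mu=L=1/\nu$.

Letting $\sigma\to\infty$ in \eqref{range}, with an arbitrary base point, shows that the norms $h\mapsto\|G_i(u)h\|$ are all equivalent. The operator $G_i(0)=(-\Delta+\nu_i)^{-1}$ is neither compact nor bounded below, so the same is true of every $G_i(u)$. Thus the problem is ill-posed and the compactness assumptions of \cite{CN,BMG,BMG2} fail. Also, $G_i$ is discontinuous at $0$, as one sees by taking for $y$ small positive multiples of a Gaussian.

Let $M_i$ be of finite rank, as are the operators obtained from finitely many training pairs by the pseudoinverse construction in \cite{ABOS,BMG}. Then (H2) holds by Lemma \ref{suff}(ii). Since $F_i$ is injective, Theorem \ref{main}(ii) gives $u_{K_j}^j\to\ud$ almost surely. Any starting point is allowed, provided that $\sigma>\|u_0-\ud\|$ and the parameters satisfy (B3).

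Condition (H2) does not imply (H1). On $L^2(0,1)$, let $F(u)(s)=s(u(s)+\mu u^+(s))$ and $G(u)h=s(1+\mu\mathbf{1}_{\{u>0\}})h$, with $0<\mu<1$ and $M=0$. The cone condition holds globally, so (H2) holds. Let $0<\|\ud\|<\sigma$ and $v_j=j^{-1}\sin(2\pi js)\to0$. Then $G(v_j)^*\yd$ converges weakly to $s(1+\mu/2)\yd$ and stays at the distance $\frac{\mu}{2}\|s\yd\|>0$ from it. So (H1) fails.

\subsection*{Failure of the regularization property}
We finally show that the right-hand side of \eqref{defect} cannot be replaced by $o(d(u_0)^2)$. We take $\ud=0$, $\yd=0$, $\sigma=L=1$ and $\gamma=\theta=0$. All $P$ equations and their data are identical, so the index sequence plays no role. A loping run is then the iteration \eqref{LW} stopped by the discrepancy principle.

\begin{thm}\label{counter}
Let $A\in\mathbb{B}(U,Y)$ have non-closed range and $\|A\|<1$. Let $\|x\|=1$ and $Ax\ne0$. Let $\mu\in(0,1)$, $\Omega=\omega\in(0,1]$ and $\tau$ satisfy \eqref{param}. Then there is $c_*>0$ such that, for every $t\in(0,1)$, there are a Fr\'echet differentiable map $F:\{\|u\|<2\}\to Y$ and data with positive noise levels $\delta^{(j)}\to0$ with the following properties.
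\begin{enumerate}
\item[(i)] $F=A$ near $0$, and {\rm(B1)} holds with $G=F'$.
\item[(ii)] Every admissible family with these data and $u_0=tx$ satisfies
\[
\liminf_{j\to\infty}\ \min_{2\le k\le K_j}d(u_k^j)\ge c_*t^2 .
\]
\end{enumerate}
\end{thm}
\begin{proof}
We arrange that the second step moves by a fixed amount in a direction that depends on the noise level and is almost annihilated by $A$.

\emph{Step 1: the ingredients.} Put $x_k=(I-\omega A^*A)^kx$ and $a_k=Ax_k=(I-\omega AA^*)^kAx$. The $a_k$ are nonzero elements of $\mathcal{R}(A)$. So $A^*a_k\ne0$ and $1>\|a_0\|>\|a_1\|>\|a_2\|$. Let
\[
g=\frac{a_1}{\|a_1\|},\qquad \rho=\frac14\min\{\|a_0\|-\|a_1\|,\ \|a_1\|-\|a_2\|\}.
\]
Choose $\epsilon>0$, independently of $t$, so that
\[
q:=3\epsilon/\rho+4\epsilon\le\mu/3,\qquad \|A\|+\epsilon\le1-q .
\]
In particular $\epsilon\le\rho/9$. Since $\mathcal{R}(A)$ is not closed, $A$ is not bounded below on any closed subspace of finite codimension in $\mathcal{N}(A)^\perp$. Hence there are orthonormal $p_j\in\mathcal{N}(A)^\perp$, $j\ge1$, with $\|Ap_j\|\le32^{-j}$. As $\dim Y=\infty$, there are also orthonormal $f_j\in Y$ orthogonal to $g$. Define
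\[
Tu=\sum_j(u,p_j)f_j,\qquad \hat A=A+\epsilon tT,\qquad z_*=t\hat Ax_1,\qquad w=\omega\hat AA^*g .
\]
Then $T^*g=0$, $\|z_*-ta_1\|\le\epsilon t$ and $(z_*,g)=t\|a_1\|$. Also $\|w\|\le1$, and $w\ne0$ because $(w,g)=\omega\|A^*g\|^2$. Set
\[
\delta^{(j)}=4^{-j}t\rho,\qquad y^j=\delta^{(j)}g,\qquad z_j=z_*+\delta^{(j)}w,\qquad \rho_j=2^{-j}\delta^{(j)}\|w\| .
\]
The $y^j$ are the noisy data. The closed balls with centres $z_j$ and radii $\rho_j$ are disjoint, accumulate only at $z_*$, and lie in $\{\|z-ta_1\|<t\rho\}$.

Let $\chi:Y\to[0,1]$ be a $C^1$ function with $\chi(z)=1$ for $\|z\|\le1/2$, $\chi(z)=0$ for $\|z\|\ge1$, and $\|\chi'\|\le3$. Put
\[
\psi(z)=\epsilon t\,\chi\Big(\frac{z-ta_1}{2t\rho}\Big),\qquad b(z)=\epsilon\sum_j\chi\Big(\frac{z-z_j}{\rho_j}\Big)(z-z_j,f_j)\,g .
\]
Then $\|\psi'\|\le3\epsilon/(2\rho)$. Away from $z_*$, the map $b$ is $C^1$ with $\|b'\|\le4\epsilon$. On the $j$th ball, $\|b(z)\|\le\epsilon\rho_j\le2^{1-j}\epsilon\|z-z_*\|$. So $b$ is also Fr\'echet differentiable at $z_*$, with $b'(z_*)=0$.

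\emph{Step 2: the operator.} For $\|u\|<2$, the map $\Psi(z,u)=\psi(z)Tu+b(z)$ is Lipschitz in $z$ with constant $q<1$. Let $F(u)$ be the unique solution $z$ of
\[
z=Au+\Psi(z,u).
\]
For $z=F(u)$ and $\tilde z=F(\tilde u)$ we have
\begin{equation}\label{diff}
z-\tilde z=(A+\psi(z)T)(u-\tilde u)+\Psi(z,\tilde u)-\Psi(\tilde z,\tilde u),
\end{equation}
and hence $\|z-\tilde z\|\le\|u-\tilde u\|$. Put $J=\partial_z\Psi(z,u)$ and $G(u)=(I-J)^{-1}(A+\psi(z)T)$. Then $\|J\|\le q$ and $\|G(u)\|\le1$. By \eqref{diff},
\[
z-\tilde z-G(u)(u-\tilde u)=(I-J)^{-1}\big[\Psi(z,\tilde u)-\Psi(\tilde z,\tilde u)-J(z-\tilde z)\big].
\]
The right-hand side has norm at most $\frac{2q}{1-q}\|z-\tilde z\|\le\mu\|z-\tilde z\|$, which is \eqref{TCC}. The bracket equals
\[
\big[\Psi(z,u)-\Psi(\tilde z,u)-J(z-\tilde z)\big]+(\psi(z)-\psi(\tilde z))T(\tilde u-u),
\]
and this is $o(\|u-\tilde u\|)$ as $\tilde u\to u$. So $F$ is Fr\'echet differentiable with $F'=G$. Since $\Psi(z,u)=0$ for $\|z-ta_1\|\ge2t\rho$, we also have
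\begin{equation}\label{linear}
F(u)=Au\quad\text{and}\quad F'(u)=A\qquad\text{if }\big|\,\|Au\|-t\|a_1\|\,\big|>2t\rho .
\end{equation}
This open set contains $0$ and $u_0=tx$. Thus (i) holds.

\emph{Step 3: the first two iterates.} Let $j$ be large. The first step is active, and \eqref{linear} gives $u_1^j=tx_1+\omega\delta^{(j)}A^*g$. Hence $\hat Au_1^j=z_j$. Since $\psi=\epsilon t$ near $z_j$ and $b(z_j)=0$, we obtain $F(u_1^j)=z_j$ and $J=\epsilon(\cdot,f_j)g$. As $J^2=0$, it follows that $F'(u_1^j)=(I+J)\hat A$. The residuals $r_1^j=z_j-y^j$ converge to $z_*\ne0$. So the second step is active too, and
\[
u_2^j=u_1^j-\omega\hat A^*h_j,\qquad h_j=r_1^j+\epsilon(r_1^j,g)f_j .
\]
The sequences $u_1^j$ and $r_1^j$ converge strongly, while $p_j\rightharpoonup0$ and $f_j\rightharpoonup0$. Therefore
\begin{equation}\label{kick}
(u_2^j,p_j)=(u_1^j,p_j)-\omega(h_j,Ap_j+\epsilon tf_j)\to-c_*t^2,\qquad c_*:=\omega\epsilon^2\|a_1\| .
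\end{equation}
Moreover, $\|h_j-ta_1\|\le2\epsilon t+o(1)$ and $\hat A^*a_1=A^*a_1$. Thus $\|u_2^j-tx_2\|\le2\epsilon t+o(1)$.

\emph{Step 4: the remaining iterates.} For large $j$, the last estimate shows that
\begin{equation}\label{low}
\|Au_k^j-y^j\|\le t(\|a_1\|-3\rho)
\end{equation}
holds for $k=2$. If \eqref{low} holds for some $k$, then \eqref{linear} applies at $u_k^j$, because $\|y^j\|<t\rho$. In that case $Au_{k+1}^j-y^j=(I-\omega_kAA^*)(Au_k^j-y^j)$, so \eqref{low} holds for $k+1$. All steps with $k\ge2$ are therefore linear, and
\[
|(u_{k+1}^j-u_k^j,p_j)|\le\|Ap_j\|\le32^{-j}.
\]
The number of steps that move the iterate is $O((\delta^{(j)})^{-2})=O(16^j)$. This follows from \eqref{fejer} in case (S1), and from the bound on $K_j$ in case (S2). Hence $(u_k^j-u_2^j,p_j)\to0$ uniformly in $2\le k\le K_j$. Finally, $\D\subset\mathcal{N}(A)$ gives $d(u)\ge|(u,p_j)|$, and (ii) follows from \eqref{kick}.
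\end{proof}

\begin{rema}
The derivative $F'$ is continuous outside the single level set $F^{-1}(z_*)$, which the noisy iterates avoid for large $j$. At these iterates $\partial_BF=\{F'\}$. So another choice of Bouligand subderivative would not prevent the failure. If $Y$ is separable, Theorem \ref{rounded} applies to this $F$ for all small $\theta>0$.
\end{rema}

\begin{rema}
Subsequences cannot be avoided in Theorem \ref{main}(iii), even in finite dimensions. Take $U=\mathbb{R}^2$, $Y=\mathbb{R}$, $A=(\frac12,0)$, $T=(0,1)$ and $x=(1,0)^{\top}$, so that $z_*=ta_1$. Keep $\rho$, $\epsilon$ and $\psi$ as above, and put
\[
b(z)=\epsilon\,\chi\Big(\frac{z-z_*}{t\rho}\Big)|z-z_*|,\qquad y^j=(-1)^j\delta^{(j)} .
\]
Step 2 still proves (B1), with a one-sided derivative of $b$ at $z_*$. For large $j$ we have $J=(-1)^j\epsilon$ at $u_1^j$. Hence the second coordinate of $u_2^j$ is
\[
-\frac{\omega\epsilon t^2a_1}{1-(-1)^j\epsilon}+o(1).
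\]
Again $\|u_2^j-tx_2\|\le2\epsilon t+o(1)$. So the later steps are linear, as in Step 4, and leave this coordinate unchanged. The reconstructions for even and odd $j$ therefore have different limits.
\end{rema}

\section{Conclusion}\label{conclusion}
Under (B1)--(B3), the SDBLI method converges almost surely for exact data. For vanishing noise its error is asymptotically at most quadratic in the initial error, and this order can be attained. The method regularizes under (H1) or (H2). In a separable data space, rounding the data makes it regularizing without either condition.

Three questions are left open. Our estimates give no convergence rates, and it would be useful to know how rounding interacts with source conditions. Proposition \ref{key} uses spectral projections, so convex penalties and Banach spaces need a different argument. Finally, the effect of rounding on discretized problems remains to be tested numerically.

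\end{document}
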